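# Critical Order of Fractional Gradient Systems with Sliding Fixed Memory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the orders $\alpha\in(0,1)$ for which the fractional derivative with sliding fixed memory length $L$ can sustain bounded motion in an unforced gradient system. The answer is independent of $L$ and changes at the Littlewood–Salem–Izumi constant $\alpha_0\approx0.30844$. For $\alpha>\alpha_0$ and a $C^2$ potential on $\mathbb R^n$, every bounded solution approaches the set of equilibria, and it converges if the potential is analytic. For $\alpha=\alpha_0$, only harmonic oscillations of period $4L/3$ can persist. For each $\alpha<\alpha_0$, one sextic potential on $\mathbb R^4$ has an exponentially attracting cycle for all sufficiently large $L$. In the same range of orders, and for every $L$, each smooth vector field on a $d$-torus is reproduced on an attracting invariant torus by a polynomial potential in $4(d+1)$ variables, up to an arbitrarily small $C^r$ error, a constant time change, and one additional rotating angle. In particular, strange attractors occur.

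## 1. Introduction

The classical Riemann–Liouville (RL) and Caputo fractional derivatives (FDs) do not preserve periodicity [1]. Bourafa, Abdelouahab, and Lozi [2] removed this obstacle by integrating over a sliding window of fixed length $L$, and gave examples of systems with periodic solutions. Elgindy [3] based a class of periodic fractional optimal control problems on this operator and solved them by a Fourier–Gegenbauer pseudospectral method. Higher-order problems and bioprocess models followed [4, 5].

When such a model oscillates, one would like to know whether the oscillation comes from the modeled forces or from the window. Gradient systems are the natural test, since their integer-order versions only run downhill. We therefore ask for which orders a sliding-memory gradient system (SMGS) must come to rest, and what it can do otherwise.

Earlier work points toward dissipation. Caputo gradient flows satisfy integrated or augmented energy laws [6, 7], although their energy can increase on a finite time interval [8]. Convergence theorems for fractional-order equations were obtained in [9], and the persistence of gradient phase portraits under small memory terms was studied in [10]. Periodic bifurcation for the Weyl FD with general symmetric vector fields is treated in [11]. We know of no study of the long-time behavior of SMGSs.

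We show that there is a critical order $\alpha_0$, the same for all $L$. Above it, bounded solutions come to rest (Theorem 5.1). At it, a single frequency can survive (Theorem 5.2). At every order below it, suitable polynomial potentials have attracting cycles (Theorem 6.1) and, in high enough dimension, approximate any prescribed flow on a torus (Theorem 7.1). Lengthening the window does not remove the cycles: the potential in Theorem 6.1 is independent of $L$.

The constant $\alpha_0$ is classical in the theory of trigonometric series [12, Ch. V], [13]. Section 5 combines the method of positive kernels [14] with the Łojasiewicz inequality [15], in the spirit of [9]. A potential shaped as a valley around a prescribed curve also appears in [8]. Realization theorems for other classes of equations are found in [16, 17], and our proof uses phase reduction [18] and the graph transform [19]. The main new ingredient is a motion with frequencies in the ratio $1:3$ whose stability can be proved on the whole interval $0<\alpha<\alpha_0$.

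Sections 2 and 3 give the notation and the problem, and Section 4 identifies the critical order. Section 5 treats $\alpha\ge\alpha_0$, and Sections 6 and 7 treat $\alpha<\alpha_0$. Conclusions and open questions follow in Sections 8 and 9.

## 2. Preliminaries and Notations

**General Notations.** Throughout, $0<\alpha<1$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. A star denotes convolution and a hat the Laplace transform. The constant $C$ may change from line to line. A potential is *coercive* if it tends to $+\infty$ at infinity.

**Fractional Differentiation Formulas.** The FD with sliding fixed memory length is

$$ {}^{M}_{L}D^\alpha_t x(t)=\frac1{\Gamma(1-\alpha)}\frac d{dt}\int_{t-L}^t(t-\tau)^{-\alpha}x(\tau)\,d\tau . $$

This is the RL form, which agrees with the Caputo form on $C^1$ functions. We work with the normalized operator

$$\mathcal Dx=(k*x)',\qquad k(s)=s^{-\alpha}\mathbf 1_{(0,1)}(s).$$

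Let $\nu$ be the measure on $(0,1]$ with density $\alpha s^{-1-\alpha}$ and a unit atom at $s=1$. Then $\nu((s,1])=k(s)$ and $\int s\,\nu(ds)<\infty$. For $C^1$ functions,

$$\mathcal Dx(t)=(k*x')(t)=\int\big(x(t)-x(t-s)\big)\,\nu(ds).\tag{2.1}$$

If $x$ and $\mathcal Dx$ are continuous and $\zeta$ is smooth, then (2.1) and mollification give

$$\mathcal D(\zeta x)(t)=\zeta(t)\mathcal Dx(t)+\int\big(\zeta(t)-\zeta(t-s)\big)x(t-s)\,\nu(ds).\tag{2.2}$$

**Solution Notations.** Let $\mathcal X=C([-1,0],\mathbb R^n)$, and let $x_t(s)=x(t+s)$ denote the history at time $t$. A solution of $\mathcal Dx=f(x)$ with $x_0=\varphi\in\mathcal X$ is a continuous extension of $\varphi$ for which $k*x$ has derivative $f(x(t))$ for $t\ge0$. A compact invariant set $\mathcal M\subset\mathcal X$ is *exponentially attracting* if, for some $\delta>0$, all solutions starting near it are global and satisfy

$$\operatorname{dist}(x_t,\mathcal M)\le Ce^{-\delta t}\operatorname{dist}(x_0,\mathcal M).$$

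These are neutral equations with a nonatomic difference operator; cf. [20]. The next two lemmas contain the basic theory that we need.

**Lemma 2.1.** *If $f\in C^1$, each $\varphi\in\mathcal X$ determines a unique maximal solution. If $f$ is smooth in $x$ and in a parameter $\epsilon$, then the set of $(\varphi,\epsilon)$ for which the solution exists on $[0,\tau]$ is open, and the solution map from this set into $C([-1,\tau],\mathbb R^n)$ is smooth.*

*Proof.* Put $\ell(s)=c_\alpha s^{\alpha-1}\mathbf 1_{(0,1)}(s)$, where $c_\alpha=\sin(\pi\alpha)/\pi$. By Abel inversion, the equation on $[0,1]$ is equivalent to

$$x(t)=\varphi(0)+\int_0^t\ell(t-r)\big[f(x(r))-g_\varphi(r)\big]dr,\qquad g_\varphi(t)=\int_{[t,1]}\big(\varphi(0)-\varphi(t-s)\big)\nu(ds).$$

Here $|g_\varphi(t)|\le2\|\varphi\|t^{-\alpha}$, and $t^\alpha g_\varphi(t)\to0$ as $t\downarrow0$. The terms containing $\varphi$ thus define a bounded linear map into $C([0,1],\mathbb R^n)$. The contraction principle gives local existence and uniqueness. The linearized Volterra operator has spectral radius zero, so the implicit function theorem gives the remaining claims. Repeat on successive unit intervals. ∎

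**Lemma 2.2.** *Let $m(s)=c_\alpha s^{-1}\big[(s-1)^{\alpha-1}+(s-1)^{-\alpha}\big]\mathbf 1_{(1,2)}(s)$. If $x$ is continuous on $[-1,\infty)$ and $\mathcal Dx$ is continuous on $[0,\infty)$, then*

$$x=m*x+\ell*\mathcal Dx\qquad(t\ge1).\tag{2.3}$$

*If $x$ is a bounded solution of $\mathcal Dx=f(x)$ with $f\in C^1$, then $x'$ exists and is bounded and uniformly continuous for all large $t$.*

*Proof.* The function $\ell*k$ equals $1$ on $(0,1]$, equals $c_\alpha\int_{1-1/t}^{1/t}u^{-\alpha}(1-u)^{\alpha-1}du$ on $[1,2]$, and vanishes elsewhere. Its derivative is the Dirac mass at $0$ minus $m$, which proves (2.3).

Write $\partial_hx=x(\cdot+h)-x$, and fix an irrational $\kappa$ with $0<\kappa\le\min(\alpha,1-\alpha)$. Then $\|\partial_hm\|_1+\|\partial_h\ell\|_1\le Ch^\kappa$ for $0<h<1$. Suppose that $x$ is uniformly $\gamma$-Hölder on a half-line, with $0\le\gamma<1$. On a smaller half-line,

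$$\partial_h^2x=\partial_hm*\partial_hx+\partial_h\ell*\partial_hf(x)=O(h^{\gamma+\kappa}).$$

The characterization of Hölder spaces by second differences gives a uniform $C^{\gamma+\kappa}$ bound. Starting from $\gamma=0$, finitely many steps give an exponent greater than $1$. ∎

## 3. Problem Statement

For $V\in C^2(\mathbb R^n)$ and a continuous initial history, consider the SMGS

$$ {}^{M}_{L}D^\alpha_tx(t)=-\nabla V(x(t)),\qquad t\ge0.\tag{3.1}$$

This is the state equation of [3] with a potential force and no control. We want to know which long-time behaviors its bounded solutions can have as $n$ and $V$ vary. Replacing $x(t)$ by $x(Lt)$ turns (3.1) into

$$\mathcal Dx=-K\nabla V(x),\qquad K=\Gamma(1-\alpha)L^\alpha.\tag{3.2}$$

The theorems are stated for (3.1) and proved for (3.2).

## 4. The Symbol and the Critical Order

Define

$$\sigma(\lambda)=\lambda\hat k(\lambda)=\int(1-e^{-\lambda s})\,\nu(ds),\qquad F(\omega)=\operatorname{Re}\hat k(i\omega)=\int_0^1s^{-\alpha}\cos\omega s\,ds .$$

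Then $\sigma$ is entire, $\mathcal De^{\lambda t}=\sigma(\lambda)e^{\lambda t}$, and $\operatorname{Im}\sigma(i\omega)=\omega F(\omega)$.

For $\operatorname{Re}\lambda\ge0$ we have $\Gamma(1-\alpha)\lambda^\alpha=\alpha\int_0^\infty(1-e^{-\lambda s})s^{-1-\alpha}ds$, and hence $|\sigma(\lambda)-\Gamma(1-\alpha)\lambda^\alpha|\le2$. Since $\sigma'$ is bounded for $\operatorname{Re}\lambda\ge-1$, it follows that

$$\sigma(\lambda)=O(|\lambda|^\alpha),\quad\operatorname{Re}\sigma(\lambda)\to+\infty\qquad(|\lambda|\to\infty,\ \operatorname{Re}\lambda\ge-1).\tag{4.1}$$

Put $\omega_0=3\pi/2$ and $I_\alpha(z)=\int_0^zs^{-\alpha}\cos s\,ds$. Since $\log(\pi/(2s))\cos s\ge0$ on $(0,\omega_0)$, the quantity $(\pi/2)^\alpha I_\alpha(\omega_0)$ increases strictly from $-1$ to $+\infty$ as $\alpha$ runs through $(0,1)$. Its zero is the Littlewood–Salem–Izumi constant [13]:

$$\int_0^{3\pi/2}s^{-\alpha_0}\cos s\,ds=0,\qquad\alpha_0=0.30844\ldots$$

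The following classical computation gives the sign of $F$.

**Lemma 4.1.** *As $|\omega|\to\infty$, $F(\omega)\sim\Gamma(1-\alpha)\sin(\pi\alpha/2)|\omega|^{\alpha-1}$. Moreover:*

*(i) If $\alpha>\alpha_0$, then $F>0$ on $\mathbb R$.*

*(ii) If $\alpha=\alpha_0$, then $F>0$ except for double zeros at $\pm\omega_0$.*

*(iii) If $\alpha<\alpha_0$, then $F(\pi/2)>0>F(3\pi/2)$.*

*Proof.* The function $F$ is even, $F(0)>0$, and $F(\omega)=\omega^{\alpha-1}I_\alpha(\omega)$ for $\omega>0$. The function $I_\alpha$ is positive on $(0,\pi/2]$ and tends to $\Gamma(1-\alpha)\sin(\pi\alpha/2)$. Its local minima in $(0,\infty)$ are nondegenerate and lie at $\omega_0+2\pi j$, $j\ge0$. Their values increase strictly with $j$, because $s^{-\alpha}$ decreases. The first has the sign of $\alpha-\alpha_0$. ∎

**Remark 4.1.** For a $T$-periodic $C^1$ motion $x=\sum_jc_je^{i\mu_jt}$, with $\mu_j=2\pi j/T$, the mean work of the control $u=\mathcal Dx$ is

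$$\frac1T\int_0^Tu\cdot x'\,dt=\sum_j\mu_j^2F(\mu_j)|c_j|^2 .$$

Thus some periodic control extracts net work from the operator if and only if $\alpha<\alpha_0$. For the Weyl FD, which has infinite memory, $F$ is replaced by its positive asymptote. A potential force does no work over a period, so Weyl gradient systems have no nonconstant $C^1$ periodic solutions at any order in $(0,1)$.

## 5. Convergence Analysis for $\alpha\ge\alpha_0$

Let $x$ be a bounded solution of (3.2), and put $v=x'$. By Lemma 2.2, for large $t$,

$$k*v=-K\nabla V(x),\qquad\mathcal Dv=-H(t)v,\tag{5.1}$$

where $H=K\nabla^2V(x)$ is bounded. Set $\mathcal E(t)=\int_{t-2}^{t+2}|v|^2$.

For large $t_1<t_2$, choose a smooth $\zeta$ with $0\le\zeta\le1$ and $|\zeta'|\le2$, equal to $1$ on $[t_1,t_2]$ and supported in $[t_1-1,t_2+1]$. Put $w=\zeta v$. For $0<t-r<1$, the difference $\zeta(t)\zeta(r)-\mathbf 1_{[t_1,t_2]}(t)$ vanishes unless $t$ lies within distance $1$ of $t_1$ or $t_2$. Young's inequality and (5.1) therefore give

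$$\int_{\mathbb R}w\cdot(k*w)=K\big[V(x(t_1))-V(x(t_2))\big]+O\big(\mathcal E(t_1)+\mathcal E(t_2)\big).\tag{5.2}$$

Similarly, (2.2) and the finiteness of $s\,\nu(ds)$ give

$$\|\mathcal Dw+Hw\|_2^2\le C\big(\mathcal E(t_1)+\mathcal E(t_2)\big).\tag{5.3}$$

These two estimates force the motion to die out above the critical order.

**Theorem 5.1.** *Suppose that $\alpha_0<\alpha<1$, $L>0$, and $V\in C^2(\mathbb R^n)$. Every bounded solution of (3.1) satisfies $x'(t)\to0$ and $\nabla V(x(t))\to0$. If $V$ is real analytic, then $x'$ is integrable at infinity and $x(t)$ converges to a critical point of $V$.*

*Proof.* By Lemma 4.1(i) and (4.1), for each $\epsilon>0$ there is $C_\epsilon$ with $1\le C_\epsilon F(\omega)+\epsilon|\sigma(i\omega)|^2$ on $\mathbb R$. Plancherel's theorem yields

$$\|w\|_2^2\le C_\epsilon\int w\cdot(k*w)+\epsilon\|\mathcal Dw\|_2^2 .$$

Insert (5.2) and (5.3), and take $\epsilon$ small enough to absorb the term $\|Hw\|_2^2$. This gives

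$$\int_{t_1}^{t_2}|v|^2\le C\big[\,|V(x(t_1))-V(x(t_2))|+\mathcal E(t_1)+\mathcal E(t_2)\big].\tag{5.4}$$

The right side is bounded, so $v$ is square integrable at infinity. Uniform continuity gives $v\to0$, and (5.1) gives $\nabla V(x)\to0$.

Now let $V$ be analytic. The Łojasiewicz inequality [15] states that, near each critical point $x_*$, one has $|V-V(x_*)|^\vartheta\le C|\nabla V|$ for some $\vartheta\in[1/2,1)$. The limit set of $x$ is compact, connected, and consists of critical points. Hence $V$ has a constant value $V_\infty$ on it, and one such inequality holds along $x(t)$ for all large $t$.

For large $j$, put $a_j=\int_{5j}^\infty|v|^2$ and $d_j=a_j-a_{j+1}$. By Young's inequality, some $t_1\in[5j+2,5j+3]$ satisfies $|(k*v)(t_1)|^2\le Cd_j$. For this point, $\mathcal E(t_1)\le d_j$ and $|V(x(t_1))-V_\infty|\le Cd_j^{1/(2\vartheta)}$. Letting $t_2\to\infty$ in (5.4) gives

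$$a_j\le d_j+\int_{t_1}^\infty|v|^2\le Cd_j^{1/(2\vartheta)} .$$

Whenever $a_j>0$, it follows by concavity that

$$\sqrt{d_j}\le Cd_ja_j^{-\vartheta}\le C\big(a_j^{1-\vartheta}-a_{j+1}^{1-\vartheta}\big).$$

Thus $\sum\sqrt{d_j}<\infty$, and $v$ is integrable by the Cauchy–Schwarz inequality. ∎

At the critical order, exactly one frequency is undamped.

**Theorem 5.2.** *Suppose that $\alpha=\alpha_0$, $L>0$, and $V\in C^2(\mathbb R^n)$. If $x$ is a bounded solution of (3.1), every sequence $t_j\to\infty$ has a subsequence along which $x(t_j+t)$ converges locally uniformly to*

$$c_0+c_1\cos\frac{3\pi t}{2L}+c_2\sin\frac{3\pi t}{2L}$$

*for some $c_0,c_1,c_2\in\mathbb R^n$. In particular, $x(t+4L/3)-x(t)\to0$. Nonconstant solutions of this form exist for a coercive quartic potential on $\mathbb R^2$.*

*Proof.* Let $\phi\in C_c^\infty(\mathbb R)$ and $g=\phi''+\omega_0^2\phi$. Lemma 4.1 gives $|\hat g(i\omega)|^2\le CF(\omega)$. By (5.2), $\|g*w\|_2$ is bounded independently of $t_2$, so $g*v$ is square integrable at infinity.

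By Lemma 2.2, a subsequence of the translates converges in $C^1_{\rm loc}$. The derivative $v_\infty$ of the limit satisfies $g*v_\infty=0$ for every $\phi$. Hence $v_\infty''+\omega_0^2v_\infty=0$, which gives the stated form.

Finally, $\sigma(i\omega_0)$ is real. Therefore $z=e^{i\omega_0t}$ solves (3.2) in $\mathbb C=\mathbb R^2$ with $KV(z)=\frac14\big(|z|^2-1-\sigma(i\omega_0)\big)^2$. ∎

## 6. Stable Periodic Solutions for $\alpha<\alpha_0$

From now on, $0<\alpha<\alpha_0$. By Lemma 4.1(iii), frequencies near $3\pi/2$ supply work and frequencies near $\pi/2$ consume it. We balance the two. For $\omega$ near $\pi/2$, define

$$B=-\frac{F(\omega)}{F(3\omega)}>0,\qquad\rho_\omega(s)=\cos\omega s+B\cos3\omega s=\cos\omega s\,\big[1-B+2B\cos2\omega s\big].$$

Then

$$\int_0^1s^{-\alpha}\rho_\omega(s)\,ds=0.\tag{6.1}$$

Stability will be decided by the entire function

$$\chi_\omega(\lambda)=\int(1-e^{-\lambda s})\rho_\omega(s)\,\nu(ds).$$

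**Lemma 6.1.** *If $\omega>\pi/2$ is sufficiently close to $\pi/2$, then $\chi_\omega'(0)>0$, and $0$ is the only zero of $\chi_\omega$ in $\operatorname{Re}\lambda\ge0$.*

*Proof.* First take $\omega=\pi/2$ and omit the subscript. The bracket in the formula for $\rho$ decreases strictly on $[0,1]$. By (6.1), it changes sign at some $s_0\in(0,1)$. In particular, $1-3B<0$. Moreover, every strictly decreasing continuous $g$ satisfies

$$\int_0^1g(s)\rho(s)s^{-\alpha}ds=\int_0^1\big(g(s)-g(s_0)\big)\rho(s)s^{-\alpha}ds>0.\tag{6.2}$$

Since $\rho(1)=0$, the atom of $\nu$ contributes nothing, and

$$\chi(\lambda)=\alpha\int_0^1\frac{1-e^{-\lambda s}}s\,\rho(s)s^{-\alpha}ds .$$

Equations (6.1) and (6.2) give $\chi'(0)=0$, $\chi''(0)>0$, and $\chi(\lambda)>0$ for $\lambda>0$. They also give $\operatorname{Im}\chi(i\mu)>0$ for $0<\mu\le5\pi/4$, because $\sin z/z$ decreases on $[0,5\pi/4]$.

For $\mu>5\pi/4$, use the odd function $G(z)=\int_0^1s^{-1-\alpha}\sin zs\,ds$. For $z>0$ it equals $z^\alpha\int_0^zr^{-1-\alpha}\sin r\,dr$, which is positive. We have

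$$\frac2\alpha\operatorname{Im}\chi(i\mu)=G\big(\mu+\tfrac\pi2\big)+G\big(\mu-\tfrac\pi2\big)+B\Big[G\big(\mu+\tfrac{3\pi}2\big)+G\big(\mu-\tfrac{3\pi}2\big)\Big].$$

Only the last term can be negative, and only when $z_-=3\pi/2-\mu\in(0,\pi/4)$. In that case $z_+=\mu+3\pi/2>2\pi$, and

$$\int_{z_-}^{z_+}\frac{\sin r}{r^{1+\alpha}}dr\ge\int_{\pi/4}^{2\pi}\frac{\sin r}{r^{1+\alpha}}dr\ge\pi^{-\alpha}\int_{\pi/4}^{2\pi}\frac{\sin r}rdr\ge\frac{\sqrt2+1-2}{\pi^{1+\alpha}}>0 .$$

The last bound follows by splitting the integral at $\pi/2$ and $\pi$. Thus $G(z_+)>G(z_-)$, and $\operatorname{Im}\chi(i\mu)>0$ for every $\mu>0$.

Since $\rho_\omega(s)-\rho_\omega(0)=O(s)$, the difference $\chi_\omega-(1+B)\sigma$ is bounded in $\operatorname{Re}\lambda\ge0$, uniformly for $\omega$ near $\pi/2$. By (4.1), the Phragmén–Lindelöf principle applies to the harmonic function $\operatorname{Im}\chi$ in the first quadrant. Together with the strong maximum principle, it shows that $\operatorname{Im}\chi>0$ in the open quadrant. By conjugation, the double zero at $0$ is the only zero of $\chi$ in the closed right half-plane.

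Now let $\omega$ be slightly larger than $\pi/2$. By (6.1),

$$\chi_\omega'(0)=\int s\rho_\omega(s)\,\nu(ds)=\rho_\omega(1)=\cos\omega\,[1-B+2B\cos2\omega]>0,$$

because both factors are negative. By (4.1), all zeros in the closed right half-plane lie in a fixed disc. Hurwitz's theorem shows that $\chi_\omega(\lambda)/\lambda$ has exactly one zero near $0$ and no other zero in that half-plane. This quotient is positive at $0$. It is negative at a fixed small negative $\lambda$, since $\chi''(0)>0$. Its zero near $0$ is therefore negative. ∎

Fix such an $\omega$, and put $b=\sqrt B/3$. Identify $\mathbb R^4$ with $\mathbb C^2$, and define the coercive polynomial

$$U(z_1,z_2)=\tfrac12\big(|z_1|^2-1\big)^2+\tfrac12\big|z_2-bz_1^3\big|^2.\tag{6.3}$$

Let $J(z_1,z_2)=(iz_1,3iz_2)$ and $R_\theta=e^{\theta J}$, both regarded as real $4\times4$ matrices. The potential $U$ is invariant under $R_\theta$. It vanishes exactly on the circle $\{R_\theta p\}$, where $p=(1,b)$. Set

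$$\Sigma_\Omega(\lambda)=\int\big(I-e^{-\lambda s}R_{-\Omega s}\big)\nu(ds),$$

which acts on $\mathbb C^4$ when $\lambda$ is not real. By (2.1), $R_{\Omega t}q$ solves $\mathcal Dx=-K\nabla U(x)$ if and only if

$$\Sigma_\Omega(0)q+K\nabla U(q)=0.\tag{6.4}$$

**Lemma 6.2.** *For all large $K$, equation (6.4) has a solution $(q,\Omega)$, which tends to $(p,\omega)$ as $K\to\infty$. The determinant of*

$$\Delta(\lambda)=\Sigma_\Omega(\lambda)+K\nabla^2U(q)$$

*has a simple zero at $0$, with $\Delta(0)Jq=0$, and no other zero in $\operatorname{Re}\lambda\ge0$. Moreover, $\Delta^{-1}$ is bounded for large $|\lambda|$ in $\operatorname{Re}\lambda\ge-1$.*

*Proof.* Write $U=\frac12\sum_{i=1}^3h_i^2$, where $h_1=|z_1|^2-1$ and $h_2+ih_3=z_2-bz_1^3$. The vectors $\nabla h_i(p)$ form a basis of $(Jp)^\perp$. Consider the system

$$\Sigma_\Omega(0)q+\sum_i\xi_i\nabla h_i(q)=0,\qquad h_i(q)=\xi_i/K\ \ (i=1,2,3),\qquad Jp\cdot(q-p)=0 .$$

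Since $Jp\cdot\Sigma_\omega(0)p=\omega[F(\omega)+BF(3\omega)]=0$, it has a solution $(q,\xi,\Omega)=(p,\xi^0,\omega)$ at $1/K=0$.

Its Jacobian there is invertible. Indeed, in the linearized homogeneous system, the last four equations force $\delta q=0$. Because $Jp\cdot R_{-\omega s}Jp=\rho_\omega(s)$, the scalar product of the first equation with $Jp$ is then $\chi_\omega'(0)\,\delta\Omega=0$. Hence $\delta\Omega=0$ and $\delta\xi=0$. The implicit function theorem gives the required solution. Every $R_\theta q$ also solves (6.4), and differentiation in $\theta$ gives $\Delta(0)Jq=0$.

Next, $K\nabla^2U(q)=H_K+KN_K$, where

$$H_K=\sum_i\xi_i\nabla^2h_i(q),\qquad N_K=\sum_i\nabla h_i(q)\nabla h_i(q)^\top .$$

Both matrices converge as $K\to\infty$. Each $N_K$ is positive semidefinite of rank three, and the limit has kernel $\mathbb RJp$. Diagonalizing $N_K$ shows that, locally uniformly in $\lambda$,

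$$K^{-3}\det\Delta(\lambda)\to c\,(Jp)^\top\big(\Sigma_\omega(\lambda)+H_\infty\big)Jp=c\chi_\omega(\lambda)+c',\qquad c>0 .$$

The constant $c'$ is zero because $\det\Delta(0)=0$ for every large $K$.

Finally, $\Sigma_\Omega(\lambda)-\sigma(\lambda)I=\int e^{-\lambda s}(I-R_{-\Omega s})\,\nu(ds)$ is bounded in $\operatorname{Re}\lambda\ge-1$. Hence, uniformly in large $K$,

$$\operatorname{Re}\big(\bar u^\top\Delta(\lambda)u\big)\ge\big(\operatorname{Re}\sigma(\lambda)-C\big)|u|^2,\qquad u\in\mathbb C^4.$$

By (4.1), this bounds $\Delta^{-1}$ outside a disc independent of $K$. Inside the disc, apply Lemma 6.1 and Hurwitz's theorem. ∎

Fix such a $K$ and pass to the rotating frame $x(t)=R_{\Omega t}y(t)$. Define

$$\mathcal K(s)=\int_{(s,1]}R_{-\Omega r}\,\nu(dr)\quad(0<s<1),\qquad Q\varphi=\int_0^1\mathcal K(s)\varphi(-s)\,ds .$$

By (2.1) and mollification, the equation becomes

$$\frac d{dt}Qy_t=-\Sigma_\Omega(0)y(t)-K\nabla U(y(t)).\tag{6.5}$$

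Its linearization at the equilibrium $q$ is $\frac d{dt}Qy_t=-\Delta(0)y(t)$. Let $S(t)$ be the corresponding semigroup on $\mathcal X$.

We identify vectors with constant histories. Since $\lambda\hat{\mathcal K}(\lambda)=\Delta(\lambda)-\Delta(0)$, the operator $Q$ acts on them as $\Delta'(0)$. The zero of $\det\Delta$ is simple, so there is $Z\in\mathbb R^4$ with

$$Z^\top\Delta(0)=0,\qquad Z\cdot QJq=1.\tag{6.6}$$

The functional $Z\cdot Q\varphi$ is conserved by $S(t)$. Its kernel $E$ is therefore an invariant complement of $\mathbb RJq$ in $\mathcal X$.

**Lemma 6.3.** *There is $\delta>0$ such that $\|S(t)\varphi\|\le Ce^{-\delta t}\|\varphi\|$ for all $\varphi\in E$.*

*Proof.* Let $y_t=S(t)\varphi$. It grows at most exponentially, since $S(t)$ is uniformly bounded for $t\le1$. Put $w=\zeta y$, where $\zeta$ is smooth, vanishes for $t\le0$, and equals $1$ for $t\ge1$. Applying (2.2) to $R_{\Omega t}y$ gives

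$$(\mathcal K*w)'+\Delta(0)w=g,$$

where $g$ is supported in $[0,2]$ and $|g|\le C\|\varphi\|$. Thus $\hat w=\Delta^{-1}\hat g$.

By Lemma 6.2 and (6.6), the function $\Delta(\lambda)^{-1}-JqZ^\top/\lambda$ is bounded and holomorphic in $\operatorname{Re}\lambda>-\delta$ for some $\delta>0$. Put $c=Z\cdot\hat g(0)$ and $u=y-cJq$. The Paley–Wiener theorem gives

$$\|e^{\delta t}u\|_{L^2(0,\infty)}\le C\|\varphi\| .$$

The function $u$ solves the linearized equation, so $|\mathcal D(R_{\Omega t}u)|\le C|u|$. By (2.3), $|u|\le(m+C\ell)*|u|$ for $t\ge1$. This kernel has compact support and is integrable to some power greater than $1$. By Young's inequality, one of its convolution powers lies in $L^2$. Iteration and the Cauchy–Schwarz inequality now give $|u(t)|\le Ce^{-\delta t}\|\varphi\|$. Conservation of $Z\cdot Qy_t$ shows that $c=Z\cdot Q\varphi=0$. ∎

We can now show that a single potential oscillates for all long memory lengths.

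**Theorem 6.1.** *Suppose that $0<\alpha<\alpha_0$, and let $V=U$ be the potential (6.3). For all sufficiently large $L$, system (3.1) has an exponentially attracting periodic orbit*

$$x(t)=\big(q_1e^{i\Omega t/L},\ q_2e^{3i\Omega t/L}\big),$$

*where $(q_1,q_2,\Omega)\to(1,b,\omega)$ as $L\to\infty$. For any given $L>0$, every sufficiently large multiple of $U$ has an exponentially attracting orbit of this form.*

*Proof.* In both cases the normalized equation is $\mathcal Dx=-K\nabla U(x)$ with $K$ large. Since $q_1\ne0$ and $\mathcal X=\mathbb RJq\oplus E$, the formula

$$\varphi=R_\theta(q+w),\qquad\theta\in\mathbb T,\ w\in E,\tag{6.7}$$

defines smooth coordinates near the circle of equilibria of (6.5). Choose $\tau$ with $\|S(\tau)|_E\|\le1/2$. By Lemma 2.1 and rotational symmetry, the time-$\tau$ map sends $w$ to $S(\tau)w+O(\|w\|^2)$. The circle is therefore exponentially attracting.

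The original history is $x_t(s)=R_{\Omega(t+s)}y_t(s)$. For each $t$, this is an isometry of $\mathcal X$ that carries the circle onto the periodic orbit. ∎

**Remark 6.1.** The period $2\pi L/\Omega$ is close to $4L$, so the cycle slows down as $L$ grows while its amplitude stays of order one. This is consistent with the absence of cycles for the Weyl FD. The cycle is a trigonometric polynomial of degree three. With $N\ge8$ nodes, it satisfies the collocation equations of [3] up to quadrature error alone.

## 7. Realization of Prescribed Dynamics for $\alpha<\alpha_0$

We now couple several copies of the cycle through a small potential. The induced motion of their phases turns out to have no gradient structure in general.

**Theorem 7.1.** *Suppose that $0<\alpha<\alpha_0$ and $L>0$. Let $d,r\ge1$ be integers, let $X$ be a $C^r$ vector field on $\mathbb T^d$, and let $\eta>0$. There is a coercive polynomial $V$ on $\mathbb R^{4(d+1)}$ for which (3.1) has an exponentially attracting invariant $C^r$ torus in its history space. In coordinates $(\theta_0,\psi)\in\mathbb T\times\mathbb T^d$, the motion on this torus is*

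$$\dot\theta_0=Y(\psi)>0,\qquad\dot\psi=c\,\widetilde X(\psi),$$

*where $c>0$ is a constant and $\|\widetilde X-X\|_{C^r}<\eta$.*

*Proof.* By approximation, we may assume that $X=(X_1,\dots,X_d)$ is a trigonometric polynomial. Keep $K,q,\Omega,Z,\tau$ from Section 6. Here $K$ is a fixed large number, independent of the given $L$.

*Step 1: the potential.* The vector $Z$ is not parallel to $Jq$. Indeed, the Hessian of $U$ is symmetric and $\Delta(0)Jq=0$, so

$$\Delta(0)^\top Jq=\big(\Sigma_\Omega(0)^\top-\Sigma_\Omega(0)\big)Jq .$$

The first complex component of this vector is $2\Omega F(\Omega)q_1\ne0$, whereas $\Delta(0)^\top Z=0$.

The gradients at $q$ of the $R_\theta$-invariant polynomials $|z_1|^2$, $\operatorname{Re}(\bar z_1^3z_2)$, and $\operatorname{Im}(\bar z_1^3z_2)$ span $(Jq)^\perp$. Hence there is an invariant polynomial $h$ with

$$h(q)=0,\qquad Z\cdot\nabla h(q)=1.\tag{7.1}$$

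Write $y=(y^0,\dots,y^d)$ with $y^j\in\mathbb C^2$, and put $\mathbf q=(q,\dots,q)$. For $\theta\in\mathbb T^{d+1}$, let $\mathbf R_\theta y=(R_{\theta_j}y^j)_j$ and $\psi_j=\theta_j-\theta_0$. At $y=\mathbf R_\theta\mathbf q$ we have $y_1^j\overline{y_1^0}=|q_1|^2e^{i\psi_j}$. There are therefore real polynomials $P_j$, invariant under simultaneous rotation of all components, with $P_j(\mathbf R_\theta\mathbf q)=X_j(\psi)$. For $\epsilon>0$, set

$$W(y)=-\sum_{j=1}^dh(y^j)P_j(y)+\big(|y|^2-|\mathbf q|^2\big)^{2N},\qquad V=\frac{K\sum_{j=0}^dU(y^j)+\epsilon W(y)}{\Gamma(1-\alpha)L^\alpha}.$$

Take the integer $N$ so large that $W$, and hence $V$, is coercive. In the frame rotating with frequency $\Omega$, the component $y^j$ satisfies (6.5) with the additional term $-\epsilon\nabla_{y^j}W$. With $X_0=0$,

$$-\nabla_{y^j}W(\mathbf R_\theta\mathbf q)=X_j(\psi)\,R_{\theta_j}\nabla h(q).\tag{7.2}$$

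*Step 2: the phase equation.* Use (6.7) in each component, so that $y_t=\mathbf R_\theta(\mathbf q+w)$ with $w\in E^{d+1}$. Since $Q$ commutes with rotations, $\theta_j$ satisfies

$$Z\cdot\big(R_{-\theta_j}Qy^j_t-Qq\big)=0 .$$

At $w=0$, the derivative of the left side with respect to $\theta_j$ is $-1$. Thus $\theta_j$ is locally a smooth function of $Qy_t^j$, and so is $C^1$ in time. Differentiation gives

$$(1+Z\cdot JQw^j)\,\dot\theta_j=-Z\cdot\Big[\Sigma_\Omega(0)\big(q+w^j(0)\big)+K\nabla U\big(q+w^j(0)\big)\Big]-\epsilon Z\cdot R_{-\theta_j}\nabla_{y^j}W .$$

By (6.4) and (6.6), the first term on the right vanishes to second order at $w=0$. By (7.1) and (7.2), the second equals $\epsilon X_j(\psi)$ there. Consequently,

$$\dot\theta=\epsilon\,(0,X(\psi))+\Theta_2(\theta,w)[w,w]+\epsilon\,\Theta_1(\theta,w)[w],\tag{7.3}$$

where $\Theta_1$ and $\Theta_2$ are smooth families of linear and bilinear maps.

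*Step 3: the invariant torus.* Let $\Phi^t$ be the semiflow in the rotating frame. At $\epsilon=0$, the map $\Phi^\tau$ fixes every point $(\theta,0)$, and its derivative there is $\operatorname{diag}(I,S(\tau))$. Put $w=\sqrt\epsilon\,u$ and $\mathcal N=\mathbb T^{d+1}\times\{\|u\|\le1\}$. By Lemma 2.1, compactness of the torus, and Taylor's formula,

$$\Phi^\tau(\theta,u)=\big(\theta+A_1(\theta,u),\ S(\tau)u+A_2(\theta,u)\big),\qquad\|A_i\|_{C^{r+1}(\mathcal N)}\le C\sqrt\epsilon .$$

For small $\epsilon$, this map sends $\mathcal N$ into itself.

Let $\mathcal G$ be the closed unit ball of $C^{r,1}(\mathbb T^{d+1},E^{d+1})$. By interpolation, it is complete in the supremum norm. For $\gamma\in\mathcal G$, the map $\mathrm{id}+A_1(\cdot,\gamma)$ is a diffeomorphism, and its inverse is $O(\sqrt\epsilon)$-close to the identity in $C^{r,1}$. The image of the graph of $\gamma$ is the graph of

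$$\mathcal T\gamma=\big(S(\tau)\gamma+A_2(\cdot,\gamma)\big)\circ\big(\mathrm{id}+A_1(\cdot,\gamma)\big)^{-1}.$$

The chain rule gives

$$\|\mathcal T\gamma\|_{C^{r,1}}\le\tfrac12\|\gamma\|_{C^{r,1}}+C\sqrt\epsilon,\tag{7.4}$$

so $\mathcal T$ preserves $\mathcal G$. Let $(\theta',u')=\Phi^\tau(\theta,u)$, with $(\theta,u)\in\mathcal N$. Comparing this point with $\Phi^\tau(\theta,\gamma(\theta))$ gives

$$\|u'-\mathcal T\gamma(\theta')\|\le\big(\tfrac12+C\sqrt\epsilon\big)\|u-\gamma(\theta)\|.\tag{7.5}$$

Thus $\mathcal T$ is a contraction in the supremum norm. Let $\gamma_\epsilon$ be its fixed point and $\mathcal M$ its graph. By (7.4), $\mathcal M$ is given by $w=\sqrt\epsilon\,\gamma_\epsilon(\theta)=O(\epsilon)$ in $C^r$.

By (7.5), $\mathcal M$ contains every subset of $\mathcal N$ that $\Phi^\tau$ maps onto itself. For $0\le t\le\tau$, the set $\Phi^t\mathcal M$ is such a subset, because $w=O(\epsilon)$ on it by Lemma 2.1. The images of $\mathcal M$ under simultaneous rotations are such subsets too. Therefore $\mathcal M$ is invariant under the semiflow and under these rotations. It is exponentially attracting by (7.5) and Lipschitz dependence on $[0,\tau]$.

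*Step 4: the motion on the torus.* Substituting $w=\sqrt\epsilon\,\gamma_\epsilon$ into (7.3) gives

$$\dot\theta=\epsilon\,(0,X(\psi))+O(\epsilon^2)\quad\text{in }C^r .$$

By rotational symmetry, the right side depends only on $\psi$. Returning to the fixed frame, as in Theorem 6.1, adds $\Omega$ to every $\dot\theta_j$ and leaves $\psi$ unchanged. In the original time, the claim follows for small $\epsilon$ with $c=\epsilon/L$, $\widetilde X=X+O(\epsilon)$, and $Y=(\Omega+O(\epsilon^2))/L$. ∎

Structurally stable dynamics survive the approximation in Theorem 7.1.

**Corollary 7.1.** *Suppose that $0<\alpha<\alpha_0$ and $L>0$, and let $\mathcal A$ be a hyperbolic attractor of a smooth flow on $\mathbb T^d$. For some coercive polynomial on $\mathbb R^{4(d+1)}$, system (3.1) has a compact invariant set $\mathbb T\times\widetilde{\mathcal A}$ that attracts all nearby solutions, and the factor flow on $\widetilde{\mathcal A}$ is orbit equivalent to the flow on $\mathcal A$. In particular, an attracting set of positive topological entropy occurs for a polynomial potential on $\mathbb R^{16}$.*

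*Proof.* Choose a neighborhood of $\mathcal A$ whose maximal invariant set is $\mathcal A$ and on whose boundary the vector field $X$ points strictly inward. By the structural stability of locally maximal hyperbolic sets [21, Ch. 18], every $C^1$-close field $\widetilde X$ has an orbit equivalent maximal invariant set $\widetilde{\mathcal A}$ there. Apply Theorem 7.1.

A solution starting near $\mathbb T\times\widetilde{\mathcal A}$ stays close to $\mathcal M$. By (7.3), its coordinate $\psi$ cannot leave the chosen neighborhood. Its limit set is an invariant subset of $\mathcal M$, and hence lies in $\mathbb T\times\widetilde{\mathcal A}$. For the last claim, take $d=3$ and suspend the Plykin attractor [21, Ch. 17] in a solid torus. ∎

## 8. Conclusion

This study showed that the sliding-memory FD of order $\alpha\in(0,1)$ brings all bounded solutions of all finite-dimensional $C^2$ gradient systems to rest if and only if $\alpha>\alpha_0$. At $\alpha_0$, only harmonic motion of period $4L/3$ can persist. Below $\alpha_0$, suitable polynomial potentials have attracting cycles and strange attractors, whatever the memory length. In periodic control models of such low order, the window can itself supply the work that sustains an oscillation.

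## 9. Future Work

We do not know the least dimension in which attracting cycles exist for every $\alpha<\alpha_0$; Theorem 6.1 shows that it is at most four. It is also open whether Theorem 7.1 can be made exact, with $\widetilde X=X$, and whether one potential can produce a strange attractor for all large $L$.
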